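# STRONG CONVERGENCE AND SOLVABILITY THEOREMS FOR VARIATIONAL INEQUALITIES THAT ARE MONOTONE ONLY ON THE FEASIBLE SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C\ne\emptyset$ be the common fixed point set of finitely many nonexpansive mappings of a real Hilbert space $H$. Let $F:H\to H$ be continuous at the points of $C$, and $\eta$-strongly monotone and $\kappa$-Lipschitzian on $C$ only. We construct a restarted, adaptively relaxed steepest-descent method which converges in norm to the solution of the variational inequality for $F$ on $C$ without projecting onto $C$. If $\dim H=\infty$ and $\eta<\kappa$, no method with prescribed coefficients does this, and no deterministic method does it for all $\eta>0$ at once. Our main theorem concerns finite hierarchies of solvable Lipschitzian variational inequalities, each monotone on the solution set of the preceding one. For $\dim H\ge3$, one deterministic method solves all such hierarchies if and only if an error bound is prescribed at every level with at most one exception. An application to the constrained generalized pseudoinverse is given.

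*Key words and phrases*: Hybrid steepest-descent methods, Hierarchical variational inequalities, Nonexpansive mappings, Error bounds, Strong convergence.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$ and let $F:H\to H$. We write $\mathrm{Sol}(F,C)$ for the set of all $u^*\in C$ satisfying

$$\mathrm{VI}(F,C)\qquad \langle Fu^*,v-u^*\rangle\ge0\quad\forall v\in C.$$

Suppose that, for some $0<\eta\le\kappa$ and all $x,y\in C$,

$$\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2,\qquad \|Fx-Fy\|\le\kappa\|x-y\|.\tag{1}$$

If $P_C$ is the projection onto $C$ and $\mu\in(0,2\eta/\kappa^2)$, then $P_C(I-\mu F)$ is a contraction of $C$, and its iterates converge to the unique solution. The behavior of $F$ outside $C$ plays no part.

Often $P_C$ is unavailable, and $C$ is known only as the fixed point set $\mathrm{Fix}(T)$ of a nonexpansive mapping $T:H\to H$. Yamada [1] designed the hybrid steepest-descent method for this situation, and Xu and Kim [2] weakened its control conditions. Zeng, Ansari and Wu [3] studied the relaxed form

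$$u_{n+1}=\alpha_nu_n+(1-\alpha_n)[Tu_n-\lambda_{n+1}\mu F(Tu_n)].\tag{2}$$

**Theorem 1.1.** (See [3].) *Let (1) hold on $T(H)$ and let $\mu\in(0,2\eta/\kappa^2)$. Let $\alpha_n\in[0,1)$ and $\lambda_n\in(0,1)$ tend to zero, with $\sum|\alpha_{n+1}-\alpha_n|<\infty$, $\sum\lambda_n=\infty$ and $\lambda_n/\lambda_{n+1}\to1$. Then (2) converges in norm to the solution of $\mathrm{VI}(F,C)$.*

In [2, 3] condition (1) is stated on $C$ only, but the proofs use it on $T(H)$, where Yamada imposes it. The difference matters: for example, a quadratic form may be coercive on the kernel of a constraint operator and degenerate elsewhere. So it remains to decide whether the projection can be avoided when (1) holds only on $C$.

This is part of a wider question. Since $\mathrm{Fix}(T)=\mathrm{Sol}(I-T,H)$, the problem is a hierarchy of two variational inequalities. Which hierarchies can be solved by iteration? Without strong monotonicity outside $C$, the results known to us are of three kinds. Some use compactness and control the distance to the solution set [4]. Some tie the step sizes to the geometry of the lower level, as in Cabot [5], Attouch and Czarnecki [6] and, recently, Boţ, Chenchene and Hulett [7]. Others, notably for three levels [8, 9], assume a decay rate for the generated sequence itself. On the negative side, Zhang, Chen, Xu and Zhang [10] showed that zero-respecting first-order methods cannot approximate the optimal value of a convex bilevel problem within a fixed budget. That does not exclude convergence.

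In this paper we answer both questions for deterministic methods that use values of the given operators.

(a) If (1) holds on $C$ and $F$ is continuous at the points of $C$, then Algorithm (I) below converges in norm. No compactness or error bound is required of $T$ (Theorem 3.1).

(b) In Algorithm (II), strong monotonicity is replaced by solvability, monotonicity on $C$ and a known error bound for the upper level. The Lipschitz constant on $C$ need not be known (Theorem 3.2).

(c) Let $\dim H\ge3$. Solvable Lipschitzian hierarchies of a given depth, with each level monotone on its feasible set, admit a convergent method exactly when at most one level lacks a prescribed error bound (Theorem 4.2). The obstruction already occurs for linear programs over fixed point sets in $\mathbb R^3$ (Theorem 4.1).

(d) Let $\eta<\kappa$. In (a), prescribed coefficients suffice if and only if $\dim H<\infty$, and a lower bound for $\eta$ can be dispensed with if and only if $\dim H<\infty$ (Theorem 4.3). In particular, Theorem 1.1 is false with $C$ in place of $T(H)$.

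Several tools are borrowed. Algorithm (II) is built on Tseng's step [11] with Halpern's anchoring. Its selection rule is a variant of Lepskii's principle [12], and its use parallels a standard argument about limit computability going back to Shoenfield [13]. Obstructions to computing by a single limit appear in the work of Vinokurov [14], who used Baire classes, and of Hansen [15]. The resisting oracle in Theorem 4.3 follows Nemirovsky and Yudin [16].

## 2. Preliminaries

We write $d(x,C)$ for the distance from $x$ to $C$, $N_C(y)$ for the normal cone at $y\in C$, and $[s]_+=\max\{s,0\}$.

**Definition 2.1.** A *method* is a deterministic rule of the following kind. At step $n$ it chooses one of the given operators and a point of $H$, receives the value of the operator at that point, and returns an output $u_n\in H$. Its choices may depend in any way on the values already received. It *solves* a class of problems if, for each problem in the class, $u_n$ converges in norm to a solution.

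A method has *prescribed coefficients* if the order of the operators is fixed in advance, and all evaluation points and outputs are linear combinations, with real coefficients fixed in advance, of an arbitrary initial point $u_0$ and the values received.

Scheme (2) has prescribed coefficients. Our algorithms work in finite stages, and their output at any step is the result of the last completed stage.

**Definition 2.2.** Mappings $Q_m:H\to H$ *approximate* $P_C$ if $Q_mx_m\to P_Cx$ in norm whenever $x_m\to x$ in norm.

**Lemma 2.1.** (See [17].) *Let $s_k\ge0$ and $s_{k+1}\le(1-\lambda_k)s_k+\lambda_k\delta_k+E_k$, where $\lambda_k\in[0,1]$, $\sum\lambda_k=\infty$, $\limsup\delta_k\le0$, $E_k\ge0$ and $\sum E_k<\infty$. Then $s_k\to0$.*

**Lemma 2.2.** *Let $T_1,\dots,T_N:H\to H$ be nonexpansive with $C=\bigcap_i\mathrm{Fix}(T_i)\neq\emptyset$, and let $T=\frac1N\sum_iT_i$. Define $Q_mx=h_m$, where*

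$$h_0=x,\qquad h_{j+1}=\tfrac1{j+2}\,x+\tfrac{j+1}{j+2}\,Th_j.\tag{3}$$

*Then the $Q_m$ approximate $P_C$.*

*Proof.* Strict convexity of the norm gives $\mathrm{Fix}(T)=C$. Wittmann's theorem [18] states that (3) converges in norm to $P_{\mathrm{Fix}(T)}x$. Each $Q_m$ is nonexpansive by induction, and the claim follows. ■

A *modulus* is a nondecreasing function $\varphi:(0,\infty)\to(0,\infty)$. With $S=\mathrm{Sol}(F,C)$, we shall use the following conditions.

**(A1)** $F$ is Lipschitzian on $C$, and $F:H\to H$ is continuous at each point of $C$.

**(A2)** $S\ne\emptyset$, and $\langle Fx,x-z\rangle\ge0$ for all $x\in C$ and $z\in S$.

**(A3)** $\|w\|\ge\varphi(d(y,S))$ whenever $y\in C\setminus S$ and $w\in Fy+N_C(y)$.

Condition (A2) holds if $S\neq\emptyset$ and $F$ is monotone, or just pseudomonotone, on $C$. Under (A1) and (A2),

$$S=\{z\in C:\langle Fx,x-z\rangle\ge0\ \ \forall x\in C\},$$

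as one sees by letting $x$ tend to $z$ along segments. Hence $S$ is closed and convex.

Condition (A3) is what we mean by an error bound. It follows from (1) with $\varphi(t)=\eta t$. If $F=\theta'$, where $\theta$ is convex on $C$ and $\theta-\min_C\theta\ge c\,d(\cdot,S)^r$ on $C$ with $c>0$ and $r\ge1$, it holds with $\varphi(t)=ct^{r-1}$.

**Lemma 2.3.** *For each modulus $\varphi$ there is a continuous nondecreasing $\psi:[0,\infty)\to[0,\infty]$ with $\psi(0)=0$ such that (A3) implies*

$$d(y,S)\le\psi(\|w\|)\qquad\forall y\in C,\ w\in Fy+N_C(y).\tag{4}$$

*Proof.* The function $\varphi_1(t)=(1+t)^{-1}\int_0^t\varphi$ is continuous, strictly increasing, zero at $0$ and at most $\varphi$. Let $\psi$ be its inverse on $[0,\sup\varphi_1)$, and put $\psi=\infty$ elsewhere. ■

Given pairs $(x_k,r_k)\in H\times(0,\infty]$ for $0\le k\le m$, define their *selected point* as follows. Start with $(z,\rho)=(x_0,r_0)$. For $k=1,\dots,m$ in turn, replace $(z,\rho)$ by $(x_k,r_k)$ if

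$$r_k\le\rho/2\quad\text{and}\quad\|x_k-z\|\le2\rho.\tag{5}$$

The selected point is the final $z$.

**Lemma 2.4.** *Let $p\in H$ and $n\le m$. If $\|x_k-p\|\le r_k$ for all $k\le n$, then the selected point lies within $10r_n$ of $p$, whatever the later pairs are.*

*Proof.* We may assume $r_n<\infty$. For $k\le n$ we have $\|x_k-z\|\le r_k+\rho$, so the first test in (5) implies the second. After step $n$, therefore, $\|z-p\|\le\rho\le2r_n$. Each later replacement moves $z$ by at most twice the current radius and at least halves that radius. These moves total at most $8r_n$. ■

Let $\Sigma=\{0,1\}^{\mathbb N}$ carry the product topology. By Baire's theorem, a pointwise limit of continuous real functions on $\Sigma$ has a point of continuity. This gives the last lemma.

**Lemma 2.5.** *If continuous functions $g_n:\Sigma\to\mathbb R$ converge pointwise to $g$, then the sets $\{g=0\}$ and $\{g=1\}$ are not both dense.*

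## 3. Safeguarded Hybrid Steepest-descent Algorithms

Let $\{Q_m\}$ approximate $P_C$. The approximation need not be uniform on bounded sets. A long run with $Q_m$ in place of $P_C$ may therefore leave the vicinity of $C$, and then nothing is known about $F$. Both algorithms limit the influence of the late steps of a run, and then restart with a better $Q_m$.

**Algorithm (I).** Fix $u\in H$, $\mu\in(0,2\eta/\kappa^2)$ and positive integers $k_m\to\infty$. Put $q=\sqrt{1-\mu(2\eta-\mu\kappa^2)}$. At stage $m$, set $x_0=Q_mu$ and compute

$$y_k=Q_m(x_k-\mu Fx_k),\qquad x_{k+1}=\alpha_kx_k+(1-\alpha_k)y_k\qquad(0\le k<k_m).$$

Here $\alpha_k$ is the least number in $[0,1]$ for which

$$\|x_{k+1}-x_k\|\le4Rq^k,\qquad R=\frac{\|y_0-x_0\|}{1-q}.\tag{6}$$

The result of the stage is $u_m=x_{k_m}$.

**Theorem 3.1.** *Let $F$ satisfy (1) on $C$ and be continuous at each point of $C$. Then $u_m$ converges in norm to the solution $u^*$ of $\mathrm{VI}(F,C)$. If $F$ is also $L$-Lipschitzian on $H$, there are a ball $B$ and a constant $M$, independent of $m$, such that*

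$$\|u_m-u^*\|\le M\Big(q^{k_m}+\sup_{x\in B}\|Q_mx-P_Cx\|\Big).\tag{7}$$

*Proof.* Put $G=I-\mu F$. By (1), $G$ is $q$-Lipschitzian on $C$. We write $x_{m,k}$ and $R_m$ when the stage has to be shown.

Step 1. *Each fixed step has a limit.* Let $\bar x_0=P_Cu$ and $\bar x_{k+1}=P_CG\bar x_k$. Then $\bar x_k\to u^*$ and

$$\|\bar x_{k+1}-\bar x_k\|\le\bar Rq^k,\qquad \bar R=\|\bar x_1-\bar x_0\|/(1-q).$$

We have $x_{m,0}\to\bar x_0$, and continuity of $F$ at $\bar x_0$ gives $R_m\to\bar R$. The vector $x_{k+1}-x_k$ is the projection of $y_k-x_k$ onto the ball of radius $4Rq^k$ about $0$. This projection is jointly continuous in the vector and the radius. Since $F$ is continuous at each $\bar x_k\in C$, induction gives $x_{m,k}\to\bar x_k$ for every $k$.

Step 2. *$u_m\to u^*$.* By (6), for each fixed $k$,

$$\limsup_{m\to\infty}\|u_m-u^*\|\le\|\bar x_k-u^*\|+\frac{4\bar Rq^k}{1-q}.$$

Now let $k\to\infty$.

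Step 3. *Estimate (7).* By (6) the $x_{m,k}$ are uniformly bounded. Choose a ball $B$ containing $u$ and all $Gx_{m,k}$, and let $\delta_m$ be the supremum in (7), which we may assume finite. Convexity gives $d(x_k,C)\le\delta_m$. Comparing $Gx_k$ with $GP_Cx_k$ and using $u^*=P_CGu^*$, we get

$$\|y_k-u^*\|\le q\|x_k-u^*\|+\delta,\qquad\delta=(2+\mu L)\delta_m.\tag{8}$$

We claim that $\|x_k-u^*\|\le c_k:=Rq^k+2\delta/(1-q)$. For $k=0$ this follows from (8) and the definition of $R$. Suppose it holds for $k$. If $\alpha_k=0$, then $\|x_{k+1}-u^*\|\le qc_k+\delta\le c_{k+1}$.

If $\alpha_k>0$, equality holds in (6). By (8), $\|y_k-u^*\|\le(1+q)c_k/2$. Hence $\|y_k-x_k\|\le2c_k$, and so $(1-\alpha_k)c_k\ge2Rq^k$. Therefore

$$\|x_{k+1}-u^*\|\le c_k-\tfrac12(1-\alpha_k)(1-q)c_k\le c_k-(1-q)Rq^k=c_{k+1}.$$

Since $\{R_m\}$ is bounded, (7) follows. ■

**Remark 3.1.** With the $Q_m$ of Lemma 2.2, Algorithm (I) evaluates only $F,T_1,\dots,T_N$ and stores a fixed number of vectors. In the setting of (7), approximate projections of accuracy $\delta$ on $B$ give the solution to accuracy $O(\delta)$ after $O(\log(1/\delta))$ calls.

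Without a contraction there is no a priori bound like (6). The next algorithm computes an error bound $\beta_k$ as it runs.

**Algorithm (II).** Fix a modulus $\varphi$, its function $\psi$ from Lemma 2.3, and $\lambda_k\in(0,1)$ with $\lambda_k\to0$ and $\sum\lambda_k=\infty$. Given $u\in H$ and $m\ge1$, set $x_0=Q_mu$, $\mu_0=1$ and $\beta_0=\infty$. For $0\le k<m$ compute the vectors

$$\begin{aligned}
y_k&=Q_m(x_k-\mu_kFx_k),\\
v_k&=y_k-\mu_k(Fy_k-Fx_k),\\
x_{k+1}&=Q_m(\lambda_ku+(1-\lambda_k)v_k),
\end{aligned}$$

and the numbers

$$\begin{aligned}
E_k&=\big[\|v_k-y_k\|^2-\tfrac12\|x_k-y_k\|^2\big]_+,\qquad \mu_{k+1}=\mu_k/(1+E_k),\\
D_k&=\|u-y_k\|+\psi(\|x_k-v_k\|/\mu_k),\\
\beta_{k+1}&=(1-\lambda_k)\min\{\beta_k,(\|u-x_k\|+D_k)^2\}+\lambda_k\big[D_k^2-(1-\lambda_k)\|u-v_k\|^2\big]_++E_k.
\end{aligned}$$

Both $D_k$ and $\beta_k$ may be infinite. Let $Q'_mu$ be the selected point of the pairs $(x_k,\sqrt{\beta_k}+2^{-k})$, $0\le k\le m$.

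**Theorem 3.2.** *Let (A1)–(A3) hold and let $\{Q_m\}$ approximate $P_C$. Then $\{Q'_m\}$ approximates $P_S$. In particular, $Q'_mu$ converges in norm to the solution of $\mathrm{VI}(F,C)$ nearest to $u$.*

*Proof.* Fix $u$, and put $p=P_Su$ and $D=\|u-p\|$. Let $\kappa>0$ be a Lipschitz constant of $F$ on $C$. In Steps 1–4 we study the *exact run*, in which $Q_m$ is replaced by $P_C$ and $k$ ranges over all nonnegative integers. Put $s_k=\|x_k-p\|^2$ and $t_k=\|x_k-y_k\|$.

Step 1. *$\mu_k\downarrow\mu_\infty>0$ and $\sum E_k<\infty$.* Since $x_k,y_k\in C$, we have $\|v_k-y_k\|\le\mu_k\kappa t_k$. Once $\mu_k\kappa\le1/\sqrt2$, it follows that $E_k=0$, and $\mu_k$ stays constant from then on. Hence $\mu_\infty>0$ and $\prod(1+E_k)=1/\mu_\infty<\infty$.

Step 2. *The basic inequalities.* By the definition of $y_k$,

$$w_k:=(x_k-v_k)/\mu_k\in Fy_k+N_C(y_k).$$

Thus (4) gives

$$D\le\|u-y_k\|+d(y_k,S)\le D_k.\tag{9}$$

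Condition (A2) gives $\langle x_k-v_k,y_k-p\rangle\ge0$, so

$$\|v_k-p\|^2=s_k-t_k^2+\|v_k-y_k\|^2-2\langle x_k-v_k,y_k-p\rangle\le s_k-\tfrac12t_k^2+E_k.$$

Since $P_C$ is nonexpansive and fixes $p$, expanding $\|\lambda_k(u-p)+(1-\lambda_k)(v_k-p)\|^2$ yields

$$s_{k+1}\le(1-\lambda_k)\big(s_k-\tfrac12t_k^2\big)+\lambda_k\big(D^2-(1-\lambda_k)\|u-v_k\|^2\big)+E_k.\tag{10}$$

As $s_0\le D^2$, we get $s_k\le D^2+\sum_jE_j$. So $\{x_k\}$ and $\{v_k\}$ are bounded.

Step 3. *$x_k\to p$.* We have $\|v_k-y_k\|\le\kappa t_k$ and $\|w_k\|\le(\kappa+1/\mu_\infty)t_k$. By (9),

$$D\le\|u-v_k\|+\kappa t_k+\psi\big((\kappa+1/\mu_\infty)t_k\big).$$

Given $\varepsilon>0$, there is therefore $\delta>0$ such that $t_k\le\delta$ implies $D^2-\|u-v_k\|^2\le\varepsilon$. Hence for every $k$,

$$D^2-\|u-v_k\|^2\le\varepsilon+D^2t_k^2/\delta^2.$$

For large $k$ we have $\lambda_kD^2/\delta^2\le(1-\lambda_k)/2$ and $\lambda_k\|u-v_k\|^2\le\varepsilon$. Then (10) gives

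$$s_{k+1}\le(1-\lambda_k)s_k+2\varepsilon\lambda_k+E_k.$$

Lemma 2.1, applied to $[s_k-2\varepsilon]_+$, shows that $\limsup s_k\le2\varepsilon$. Thus $s_k\to0$.

Step 4. *$s_k\le\beta_k$ and $\beta_k\to0$.* By (9), $s_k\le(\|u-x_k\|+D_k)^2$. The first assertion now follows by induction from (9) and (10). Since $p=P_C(p-\mu_kFp)$, we have $\|y_k-p\|\le(1+\kappa)\|x_k-p\|\to0$. Consequently $t_k\to0$, $v_k\to p$, $w_k\to0$ and $D_k\to D$. So $\beta_k$ is eventually finite, and the bracket in its recursion tends to zero. Lemma 2.1 gives $\beta_k\to0$.

Step 5. *Passage to the actual runs.* Let $u^{(m)}\to u$, and run stage $m$ with $u^{(m)}$ in place of $u$. By induction on $k$, every quantity with fixed index $k$ converges to its exact counterpart as $m\to\infty$, with $D_k$ and $\beta_k$ converging in $[0,\infty]$. Indeed, the $Q_m$ approximate $P_C$, the scalar operations are continuous, and $F$ is evaluated only at points whose limits lie in $C$.

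Fix $n$. By Step 4 and the margins $2^{-k}$, the pairs with index $k\le n$ satisfy the hypothesis of Lemma 2.4 for all large $m$. Therefore

$$\limsup_{m\to\infty}\|Q'_mu^{(m)}-p\|\le10\big(\sqrt{\beta_n}+2^{-n}\big),$$

where $\beta_n$ belongs to the exact run. Let $n\to\infty$. ■

The conclusion of Theorem 3.2 has the same form as its hypothesis, so the theorem can be iterated.

**Definition 3.1.** A *hierarchy of depth $\ell$* consists of Lipschitzian operators $F_1,\dots,F_\ell:H\to H$ such that, with $C_0=H$, each $F_j$ is monotone on $C_{j-1}$ and

$$C_j:=\mathrm{Sol}(F_j,C_{j-1})\neq\emptyset.$$

Its solutions are the points of $C_\ell$. Given $J\subset\{1,\dots,\ell\}$ and moduli $\varphi_j$ for $j\in J$, let $\mathcal H$ be the class of hierarchies in which $(F_j,C_{j-1})$ satisfies (A3) with $\varphi_j$ for each $j\in J$. The levels outside $J$ are called *free*. No Lipschitz constants are prescribed.

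**Theorem 3.3.** *Suppose that at most one level is free. For each $u\in H$ there is a method whose outputs converge in norm to $P_{C_\ell}u$ for every hierarchy in $\mathcal H$.*

*Proof.* Let $i$ be the free level, or $i=1$ if there is none. Let $\mathcal H_n$ consist of the members of $\mathcal H$ for which $d(0,C_\ell)\le n$ and every $F_j$ is $n$-Lipschitzian with $\|F_j0\|\le n$. These classes increase to $\mathcal H$.

Call a mapping attached to each hierarchy *uniformly computable* if, for every $n$ and $\varepsilon>0$, one fixed finite sequence of evaluations and linear operations gives its value within $\varepsilon$ for all hierarchies in $\mathcal H_n$ and all arguments of norm at most $n$. The mapping $P_{C_0}=I$ is uniformly computable.

For $t\in(0,1]$, let $J_{j,t}x$ be the solution of $\mathrm{VI}(F_j+t(I-x),C_{j-1})$. This is the resolvent $(I+t^{-1}A_j)^{-1}x$ of the monotone operator $A_j=F_j+N_{C_{j-1}}$. The resolvent is defined everywhere, so $A_j$ is maximal monotone. Hence $J_{j,t}$ is nonexpansive and converges pointwise in norm, as $t\downarrow0$, to the projection onto $A_j^{-1}(0)=C_j$; see [19, Chapter 23].

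Step 1. *If $P=P_{C_{j-1}}$ is uniformly computable, so is $J_{j,t}$.* Consider $\mathcal H_n$ and $\|x\|\le n$, and put $\gamma=t/(n+1)^2$. The iteration

$$z_0=Px,\qquad z_{k+1}=P\big(z_k-\gamma(F_jz_k+t(z_k-x))\big)$$

is generated by a contraction of $C_{j-1}$ with constant $\sqrt{1-t^2/(n+1)^2}$. Both $\|z_0\|$ and $\|z_1-z_0\|$ are bounded in terms of $n$. So the iterates are uniformly bounded, and a number of steps depending only on $n,t,\varepsilon$ gives accuracy $\varepsilon/2$.

Each step is $2$-Lipschitzian on $H$. Replacing $P$ in these finitely many steps by a sufficiently accurate approximation on a sufficiently large ball therefore adds at most $\varepsilon/2$.

Step 2. *$P_{C_j}$ is uniformly computable for $j<i$.* Again consider $\mathcal H_n$ and $\|x\|\le n$. Put $z=J_{j,t}x$ and $p=P_{C_j}x$. Since $t(x-z)\in A_jz$ and $0\in A_jp$, we have $\langle x-z,z-p\rangle\ge0$. Thus $\|x-z\|\le\|x-p\|\le2n$. With $\psi_j$ as in Lemma 2.3,

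$$\|z-p\|^2\le\langle x-p,z-p\rangle\le\|x-p\|\,d(z,C_j)\le2n\,\psi_j(2nt).$$

So $J_{j,t}\to P_{C_j}$ uniformly on these data. The claim follows from Step 1 by induction on $j$.

Step 3. *The remaining levels.* By Steps 1 and 2, there is a finite procedure $Q_m$ which gives $J_{i,1/m}$ within $1/m$ on $\mathcal H_m$ for arguments of norm at most $m$. For each fixed hierarchy in $\mathcal H$, these $Q_m$ approximate $P_{C_i}$. Apply Theorem 3.2 successively at the levels $i+1,\dots,\ell$. This gives finite procedures approximating $P_{C_\ell}$, and we evaluate them at $u$. ■

## 4. Necessity of the Assumptions

We first construct mappings whose values outside the fixed point set reveal only part of that set. Recall that $\mathrm{prox}_f=(I+\partial f)^{-1}$ is nonexpansive for every continuous convex $f$, and that its fixed points are the minimizers of $f$.

**Lemma 4.1.** *Let $\Omega_1\supset\Omega_2\supset\cdots$ be nonempty compact convex sets with intersection $C$. Put*

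$$f(x)=\sup_{j\ge1}\frac{d(x,\Omega_j)^2}{j},\qquad T=\mathrm{prox}_f.$$

*Then $\mathrm{Fix}(T)=C$. For each $x\notin C$ there is $k$ such that every other such sequence beginning with $\Omega_1,\dots,\Omega_k$ gives the same value $Tx$.*

*Proof.* The function $f$ is convex and satisfies $0\le f\le d(\cdot,C)^2$. It is therefore continuous, and $\partial f=\{0\}$ on $C$. Its zero set is $C$, so $\mathrm{Fix}(T)=C$.

Let $x\notin C$ and $y=Tx$. Since $x-y\in\partial f(y)$, we have $y\notin C$. So some term of the supremum is at least some $\delta>0$ on a bounded neighborhood $U$ of $y$. For large $k$, every term of index greater than $k$ is below $\delta$ on $U$, whichever nonempty subsets of $\Omega_1$ are used. Thus $\Omega_1,\dots,\Omega_k$ determine $f$ on $U$, and the inclusion $x-y\in\partial f(y)$ persists. ■

**Theorem 4.1.** *Let $\dim H\ge3$, let $e_1$ be a unit vector, and let $t_0>0$. Consider the problems $\mathrm{VI}(F,\mathrm{Fix}(T))$ in which $F\equiv e_1$, $T$ is the proximal mapping of a continuous convex function, and $\mathrm{Fix}(T)$ is a nonempty polytope of diameter at most $t_0$. No method has outputs that converge, even weakly, to a solution of each of these problems.*

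*Proof.* Choose $e_2,e_3$ so that $e_1,e_2,e_3$ are orthonormal, and identify $\xi\in\mathbb R^3$ with $(t_0/2)\sum\xi_ie_i$.

Step 1. *A family of problems.* For $a,a'\in[0,1]$ let

$$\Pi(a,a')=\{(\xi_1,\xi_2):0\le\xi_2\le1,\ \ (1-\xi_2)a+\xi_2a'\le\xi_1\le1\}.$$

For $\sigma\in\Sigma$, put $a_0=a'_0=0$ and

$$(a_j,a'_j)=\begin{cases}(a_{j-1},\ a_{j-1}+2^{-j})&\text{if }\sigma_j=0\text{ and }a_{j-1}\ge a'_{j-1},\\ (a'_{j-1}+2^{-j},\ a'_{j-1})&\text{if }\sigma_j=1\text{ and }a'_{j-1}\ge a_{j-1},\\ (a_{j-1},\ a'_{j-1})&\text{otherwise.}\end{cases}$$

Both sequences are nondecreasing in $[0,1]$; call their limits $a$ and $a'$. We have $a_j<a'_j$ if $\sigma_j=0$, and $a_j>a'_j$ if $\sigma_j=1$. If $\sigma$ is eventually constant, so is $(a_j,a'_j)$.

For $\tau\in\Sigma$, put $h_j=\sum_{i\le j}2\tau_i3^{-i}$ and $h=\lim h_j$. The number $h$ determines $\tau$. Apply Lemma 4.1 to

$$\Omega_j=\Pi(a_j,a'_j)\times[h_j,h_j+3^{-j}].$$

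This gives a mapping $T_{\sigma,\tau}$ with fixed point set $C_{\sigma,\tau}=\Pi(a,a')\times\{h\}$. The problem is to minimize $\xi_1$ on this set. If $\sigma$ is eventually $0$, the unique solution has $\xi_2=0$. If $\sigma$ is eventually $1$, it has $\xi_2=1$.

Step 2. *Evaluation points almost always miss the feasible set.* Fix a method. Call $(\sigma,\tau)$ *good* if no evaluation point of its run lies in $C_{\sigma,\tau}$.

Suppose the first $n\ge0$ evaluation points lie outside $C_{\sigma,\tau}$. By Lemma 4.1, all pairs sharing sufficiently many initial digits with $(\sigma,\tau)$ give the same first $n$ values. They therefore give the same first $n$ outputs and the same next evaluation point.

Now fix $\sigma$. There are only countably many finite strings of digits. Hence, as $\tau$ ranges over the sequences for which $(\sigma,\tau)$ is not good, the first evaluation point lying in $C_{\sigma,\tau}$ ranges over a countable set. Its third coordinate determines $\tau$. So $(\sigma,\tau)$ is good for all but countably many $\tau$.

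Step 3. *The contradiction.* Let $\chi(s)=\min\{1,[s]_+\}$, let $d\tau$ be the fair coin-tossing measure, and put

$$g_n(\sigma)=\int_\Sigma\chi\big(2t_0^{-1}\langle u_n(\sigma,\tau),e_2\rangle\big)\,d\tau.$$

By Step 2 the integrand is constant near each good pair. It is thus measurable in $\tau$, and $g_n$ is continuous by dominated convergence. Suppose the outputs always converge weakly to a solution. Then $g_n$ converges pointwise. The limit is $0$ when $\sigma$ is eventually $0$, and $1$ when $\sigma$ is eventually $1$. This contradicts Lemma 2.5. ■

We can now prove the main result.

**Theorem 4.2.** *Let $\dim H\ge3$. The class $\mathcal H$ of Definition 3.1 is solved by some method if and only if at most one level is free. If two levels are free, no method converges even weakly to a solution throughout $\mathcal H$.*

*Proof.* Sufficiency is Theorem 3.3. Suppose that the levels $i<j$ are free. For a problem of Theorem 4.1, take $F_i=I-T$, $F_j\equiv e_1$ and $F_k=0$ for the other $k$. All these operators are monotone and Lipschitzian on $H$. A zero operator has $C_k=C_{k-1}$, so it satisfies (A3) with every modulus. The hierarchy thus belongs to $\mathcal H$, and $C_\ell=\mathrm{Sol}(e_1,\mathrm{Fix}(T))$. Theorem 4.1 completes the proof. ■

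**Corollary 4.1.** *Let $\dim H\ge3$ and let $\Phi$ be a nonempty family of moduli. Consider all pairs $(T,F)$, with $T$ nonexpansive and $C=\mathrm{Fix}(T)\ne\emptyset$, that satisfy (A1), (A2), and (A3) for some $\varphi\in\Phi$. This class is solved by some method if and only if*

$$\inf_{\varphi\in\Phi}\varphi(t)>0\qquad\forall t>0.$$

*Proof.* If the infimum is positive everywhere, it is a modulus, and Lemma 2.2 and Theorem 3.2 apply. Suppose it vanishes at $t_0$, and take a problem of Theorem 4.1. Writing $y\in C$ as a convex combination of vertices shows that $\langle e_1,y-P_Sy\rangle\ge c\,d(y,S)$ for some $c>0$ independent of $y$. Hence $\|w\|\ge c$ whenever $y\in C\setminus S$ and $w\in e_1+N_C(y)$. So (A3) holds for any $\varphi\in\Phi$ with $\varphi(t_0)\le c$. The class therefore contains every problem of Theorem 4.1. ■

**Remark 4.1.** Adding the third level $F_3=I$ to the problems of Theorem 4.1 only selects one of their solutions. Hence, when $\dim H\ge3$, triple hierarchical problems such as those in [8, 9] require some additional hypothesis, whichever deterministic method is used.

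**Remark 4.2.** The continuity assumption in Theorem 3.1 cannot simply be omitted. Step 2 above, applied with $F=0$, gives for each method a run that never evaluates at a point of $C$. That run is the same for all operators vanishing outside $C$. These include, for each $z\in C$, the operator equal to $I-z$ on $C$, whose solution is $z$.

We return to the strongly monotone case. Let $\mathcal S(\eta,\kappa)$ be the class of pairs $(T,F)$ in which $T$ is nonexpansive, $C=\mathrm{Fix}(T)\neq\emptyset$, and $F$ satisfies (1) on $C$ and is continuous at the points of $C$. Algorithm (I) solves this class in every Hilbert space.

**Theorem 4.3.** *For $0<\eta<\kappa$ the following are equivalent:*

(i) *$\dim H<\infty$;*

(ii) *some method with prescribed coefficients solves $\mathcal S(\eta,\kappa)$;*

(iii) *some method solves $\bigcup_{0<\eta'\le\kappa}\mathcal S(\eta',\kappa)$.*

*If $\dim H=\infty$, then (ii) and (iii) fail even for weak convergence, with $T$ linear and self-adjoint, and $F$ affine, monotone and $\kappa$-Lipschitzian on $H$.*

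*Proof.* Step 1. *(i) implies (ii) and (iii).* Put $W_m=((I+T)/2)^m$ and $\gamma_k=1/(k+1)$. At stage $m$ compute

$$x_{m,0}=W_mu_0,\qquad x_{m,k+1}=W_m(x_{m,k}-\gamma_kFx_{m,k}),$$

and return $x_{m,m}$. The coefficients are prescribed and involve neither $\eta$ nor $\kappa$.

Take a problem in $\mathcal S(\eta',\kappa)$ with solution $u^*$. In finite dimension the Krasnosel'skii iterates $W_mx$ converge to a point $Wx\in C$; see [19, Chapter 5]. The $W_m$ are nonexpansive and fix $u^*$, and the convergence is uniform on bounded sets. So $x_{m,k}\to\bar x_k\in C$ for each $k$, where $\bar x_{k+1}=W(\bar x_k-\gamma_kF\bar x_k)$. Since $\langle Fx,x-u^*\rangle\ge\eta'\|x-u^*\|^2$ on $C$,

$$\|\bar x_{k+1}-u^*\|^2\le(1-2\eta'\gamma_k+2\kappa^2\gamma_k^2)\|\bar x_k-u^*\|^2+2\gamma_k^2\|Fu^*\|^2.$$

Lemma 2.1 gives $\bar x_k\to u^*$.

Fix $\varepsilon>0$. Let $B$ be the closed ball of radius $2\varepsilon$ about $u^*$, and let $U=\{x\in B:d(x,C)\le\delta\}$. By compactness and continuity at the points of $C$, we can choose $\delta>0$ and $M$ such that $\|F\|\le M$ on $U$ and

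$$\langle Fx,x-u^*\rangle\ge\eta'\varepsilon^2/2\qquad\text{for }x\in U\text{ with }\|x-u^*\|\ge\varepsilon.$$

Choose $n$ with $\|\bar x_n-u^*\|<\varepsilon$, $\gamma_nM\le\varepsilon$ and $\gamma_nM^2\le\eta'\varepsilon^2$. Then $I-\gamma_kF$ maps $U$ into $B$ for all $k\ge n$. For large $m$ we have $x_{m,n}\in U$ and $W_m(B)\subset U$. Hence $x_{m,m}\in B$ for large $m$, which proves convergence.

Step 2. *If $\dim H=\infty$, then (ii) fails.* Identify a closed subspace of $H$ with complex $\ell^2$, regarded as a real space. The linear operators below are extended by zero on its orthogonal complement. Let

$$\Delta=\{\zeta\in\mathbb C:|\zeta-\kappa/2|<\kappa/2\}.$$

Let $(t_j,\zeta_j)$ list a countable dense subset of $[0,1)\times\Delta$, together with all pairs $(1,\zeta)$ with $\zeta\in[\eta,\kappa)$ rational. For $c\in\ell^2$ put

$$T=\mathrm{diag}(t_j),\qquad Fx=\mathrm{diag}(\zeta_j)\,x-c.$$

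Then $F$ is monotone and $\kappa$-Lipschitzian on $H$, and $\eta$-strongly monotone on $\mathrm{Fix}(T)$. The solution has coordinates $c_j/\zeta_j$ where $t_j=1$, and $0$ elsewhere.

Run a method with prescribed coefficients from $u_0=0$. By induction,

$$u_n=\mathrm{diag}\big(p_n(t_j,\zeta_j)\big)\,c$$

for polynomials $p_n$ that depend only on the method. Suppose $u_n$ converges weakly to the solution for every $c$. The uniform boundedness principle gives $M$ with $|p_n(t_j,\zeta_j)|\le M$ for all $n,j$. By density, $|p_n(1,\zeta)|\le M$ on all of $\Delta$. Also $p_n(1,\zeta)\to1/\zeta$ for rational $\zeta\in[\eta,\kappa)$.

By Montel's theorem, a subsequence of $p_n(1,\cdot)$ converges on $\Delta$ to a holomorphic function bounded by $M$. By the identity theorem that function is $1/\zeta$. This is impossible, since $0\in\partial\Delta$.

Step 3. *If $\dim H=\infty$, then (iii) fails.* Fix a unit vector $z_0$ and put $Fx=\kappa(\langle x,z_0\rangle-1)z_0$. For $\sigma\in\Sigma$ let $\varepsilon_0=1$, and for $j\ge1$ let $\varepsilon_j=1$ if $\sigma_j=1$ and $\varepsilon_j=2^{-j}$ if $\sigma_j=0$. Given an orthonormal sequence $z_0,z_1,\dots$, define

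$$\nu_j=\varepsilon_jz_{j-1}-\varepsilon_{j-1}z_j,\qquad T_\sigma x=\sum_{j\ge0}\langle x,z_j\rangle z_j-\sum_{j\ge1}2^{-j-1}\langle x,\nu_j\rangle\nu_j.\tag{11}$$

Since $\|\nu_j\|^2\le2$, the operator $T_\sigma$ is self-adjoint with $0\le T_\sigma\le I$. Its fixed points are the vectors in the closed span of the $z_j$ whose coordinates are proportional to $(\varepsilon_j)$.

If $\sigma$ has finitely many ones, $\mathrm{Fix}(T_\sigma)$ is the line through $e=\sum\varepsilon_jz_j$. On it $F$ is $\kappa\|e\|^{-2}$-strongly monotone, and the solution is $e$, with $\langle e,z_0\rangle=1$. If $\sigma$ has infinitely many ones, then $\mathrm{Fix}(T_\sigma)=\{0\}$, condition (1) holds trivially, and the solution is $0$. So all these problems belong to the class in (iii).

Given a method, we choose the $z_j$ during its run. When it presents its $n$th evaluation point $x_n$, choose by a fixed rule a unit vector $z_n$ orthogonal to $z_0,\dots,z_{n-1},x_1,\dots,x_n$. Then $x_n\perp z_j$ for all $j\ge n$. By (11), $T_\sigma x_n$ is determined by $x_n$, $z_0,\dots,z_n$ and $\sigma_1,\dots,\sigma_n$. The values supplied are therefore those of the final operator $T_\sigma$, and $u_n$ depends only on $\sigma_1,\dots,\sigma_n$.

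Thus $g_n(\sigma)=\langle u_n,z_0\rangle$ is continuous on $\Sigma$. Weak convergence to the solution for every $\sigma$ would make $g_n$ converge to the indicator function of the sequences with finitely many ones. This contradicts Lemma 2.5. ■

**Remark 4.3.** Scheme (2) fails even when $F$ is the gradient of a convex quadratic function. Under the control conditions of Theorem 1.1,

$$p_n(1,0)=\mu\sum_{k<n}(1-\alpha_k)\lambda_{k+1}\to\infty.$$

In Step 2, use instead the pair $(1,\eta)$ and the pairs $(1-1/j,0)$, $j\ge1$. The uniform boundedness principle then gives a vector $c$ for which the iterates are unbounded.

## 5. Applications to Constrained Generalized Pseudoinverse

Let $K\subset H$ be nonempty, closed and convex, let $A\ne0$ be a bounded linear operator on $H$, and let $b\in H$. Assume that the set $S_b$ of minimizers of $\|Ax-b\|$ over $K$ is nonempty. For $\gamma\in(0,2/\|A\|^2)$, the mapping

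$$Tx=P_K\big(x-\gamma A^*(Ax-b)\big)\tag{12}$$

is nonexpansive, and $\mathrm{Fix}(T)=S_b$. The constrained generalized pseudoinverse $\hat A_{K,\theta}(b)$ is the minimizer of a function $\theta$ over $S_b$. In [2, 3], $\theta$ is strongly convex on $H$. Here it need not be convex outside $S_b$, and the data may be inexact.

**Theorem 5.1.** *Let $\theta$ be continuously differentiable on $H$, and let $\theta'$ satisfy (1) on $S_b$. Let bounded linear operators $A_m$ and vectors $b_m$ satisfy*

$$\delta_m:=\|A_m-A\|+\|b_m-b\|=o(1/m).$$

*Let $\tilde Q_m$ be given by $m$ steps of (3), using (12) with $A_m,b_m$ in place of $A,b$. Then Algorithm (I), with $F=\theta'$ and the mappings $\tilde Q_m$, converges in norm to $\hat A_{K,\theta}(b)$.*

*Proof.* The function $\theta$ is strongly convex on $S_b$, and its unique minimizer there solves $\mathrm{VI}(\theta',S_b)$. For large $m$ the perturbed mapping is nonexpansive, and it differs from $T$ by $O(\delta_m)$ on bounded sets. The exact iterates (3) are uniformly bounded when $x$ ranges over a bounded set. Summing the errors of $m$ steps gives

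$$\|\tilde Q_mx-Q_mx\|=O(m\delta_m)\to0$$

uniformly on bounded sets. By Lemma 2.2 the $\tilde Q_m$ approximate $P_{S_b}$, and Theorem 3.1 applies. ■

**Remark 5.1.** Let $K=H$ and $\theta(x)=\frac12\|Lx-g\|^2$ with $L$ bounded and linear. Theorem 5.1 requires only that $\|Lx\|^2\ge\eta\|x\|^2$ on $\ker A$. It does not require the usual complementation condition $\|Ax\|^2+\|Lx\|^2\ge c\|x\|^2$ on $H$ (see [20]), or closedness of the range of $A$.

When $\dim H=\infty$, no method using products with $A$ and $A^*$ can dispense with a lower bound for $\eta$. To see this, take $A=I-T_\sigma$, $b=0$, $Lx=\langle x,z_0\rangle$ and $g=1$ in Step 3 of the proof of Theorem 4.3, with $\kappa=1$.
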